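# Bounded Explanations for Linear Temporal Logic over Finite Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

Abductive explanations (AXps) and contrastive explanations (CXps) describe why a finite trace violates an LTLf formula. We ask which formulas have explanations that stay small however long the trace is. We consider the smallest and the largest explanation of each kind, in the worst case over all violating traces. Each of these four quantities is either bounded or linear in the trace length, and we characterize both cases.

Although AXps and CXps are hitting-set duals, deciding whether all AXps are bounded is EXPSPACE-complete, whereas the same question for CXps is PSPACE-complete. When a bound on all AXps or all CXps exists, it is at most doubly exponential in the number of distinct subformulas, and this is tight. For smallest explanations, both problems are PSPACE-complete and the tight bound is singly exponential. Finally, all explanations of both kinds are bounded exactly when the formula depends only on a bounded prefix and a bounded suffix of the trace.

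## Introduction

Linear Temporal Logic over Finite Traces (LTLf) (De Giacomo and Vardi 2013) is a standard language for stating requirements on plans, agents and business processes. Fionda, Ielo, and Ricca (2026) explain a violated requirement by locking and unlocking observations of the trace. An AXp is a minimal set of observations that forces the violation when locked. A CXp is a minimal set that permits satisfaction when unlocked. On event logs they report AXps with up to 55 literals and CXps with up to 144.

A specification is written once and then checked against traces of many lengths. Its author may therefore ask: *will the explanations remain short enough to read as the traces grow?*

Consider a robot that must keep its parcel while moving:
$$\mathsf G(\mathit{carry}\land \mathit{move}\to\mathsf X\,\mathit{carry}).$$
Every violation has an AXp with at most three literals. Now take the trace of length $n\ge2$ in which *move* always holds and *carry* holds only at instant 0. It also has the AXp
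$$\{\mathit{carry}_0,\mathit{move}_0,\dots,\mathit{move}_{n-2},\neg \mathit{carry}_{n-1}\}.$$
A procedure that guarantees only subset-minimality may return this set, and a complete enumerator must return it. So it matters whether *some* explanation is short or *all* of them are.

We make three contributions. *(i)* We characterize the formulas for which the smallest or largest AXp or CXp is bounded, with tight worst-case bounds. *(ii)* We compare the two kinds of explanation. They are all bounded only for formulas decided by the two ends of the trace. Moreover, AXps always fall into boundedly many episodes, while unbounded CXps can be arbitrarily scattered. *(iii)* We determine the complexity of the four boundedness problems. Table 1 gives a summary. Throughout, a state may contain any set of atoms, and interventions preserve the trace length.

| Explanation | Unbounded, and then linear, iff there is | Worst finite bound | Deciding boundedness |
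|---|---|---|---|
| largest AXp | a switch | $2^{2^{\Theta(s)}}$ | EXPSPACE-complete |
| largest CXp | a drift | $2^{2^{\Theta(s)}}$ | PSPACE-complete |
| smallest AXp | a steady switch | $2^{\Theta(s)}$ | PSPACE-complete |
| smallest CXp | a forbidden factor, and infinitely many models | $2^{\Theta(s)}$ | PSPACE-complete |

*Table 1: Results for formulas with at most $s$ distinct subformulas. The patterns are given in Definition 2.*

## Related Work

**Formal Explanations.** AXps and CXps originate in the study of classifiers (Ignatiev et al. 2020). They have been adapted to automata (Cuartas Granada, Ignatiev, and Stuckey 2026), to reactive systems (Frenkel and Rutman Moshe 2026), and to LTLf (Fionda, Ielo, and Ricca 2026). These works check or compute explanations of a given input. The work on automata also gives examples with constant-size explanations. To our knowledge, boundedness of all subset-minimal explanations has not been characterized, and its complexity has not been determined.

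**Certificates for Regular Languages.** A smallest AXp is a certificate in the sense of query complexity. Aaronson, Grier, and Schaeffer (2019) prove a constant-or-linear dichotomy for the sensitivity and certificate complexity of regular languages, taken over accepted and rejected words together. Their constant case consists of languages decided by a bounded prefix and suffix, up to periodic dependence on length. We borrow their idea of pumping marked words. Proposition 5 reaches a similar conclusion from hypotheses on violating traces alone.

Our criterion for smallest AXps is a length-preserving form of the inequality for dot-depth 1/2 (Pin and Weil 1997). It is closely related to work on programs over dot-depth one semigroups (Maciel, Péladeau, and Thérien 2000).

**Bounded Repair.** A smallest CXp is a cheapest repair in Hamming distance. Benedikt, Puppis, and Riveros (2013) study bounded repair in edit distance, for automata and LTL, using strongly connected components. Proposition 4 adapts that approach. Thus the criteria in the last two rows of Table 1 are variants of known ones. The first two rows are our main results.

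## AXp and CXp for LTLf

Formulas are built from atoms with $\neg$, $\land$, strong next $\mathsf X$ and until $\mathsf U$. The semantics on nonempty finite traces and the shorthands are the usual ones. Fix a formula $\varphi$ with $s$ distinct subformulas. Let $\mathcal A$ be its set of atoms, so that $|\mathcal A|\le s$, and let $\Sigma=2^{\mathcal A}$. A *word* is a possibly empty sequence over $\Sigma$, and $w[i..]$ is its suffix from instant $i$.

We follow the notation of Fionda, Ielo, and Ricca (2026). The set $\mathsf L(\pi)$ consists of the temporal literals $a_i$ and $\neg a_i$ that are true in $\pi$. For $E\subseteq \mathsf L(\pi)$, the set $\mathsf{Comp}_\pi(E)$ consists of the traces of length $|\pi|$ that satisfy $E$. We call it a *cube*, and call the time-indexed atoms not mentioned in $E$ *free*.

Let $\pi\not\models\varphi$. A set $E\subseteq\mathsf L(\pi)$ is a WAXp if $\mathsf{Comp}_\pi(E)$ contains no model. It is a WCXp if $\mathsf{Comp}_\pi(\mathsf L(\pi)\setminus E)$ contains a model. AXps and CXps are the subset-minimal such sets. To explain satisfaction, one replaces $\varphi$ with $\neg\varphi$.

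**Definition 1 (Explanation sizes).** Let $\pi$ range over the violating traces of length at most $n$. Then $\mathrm{maxA}(n)$ is the largest size of an AXp of any such $\pi$, and $\mathrm{minA}(n)$ is the maximum over $\pi$ of the size of a smallest AXp of $\pi$. We define $\mathrm{maxC}(n)$ and $\mathrm{minC}(n)$ in the same way, over those $\pi$ that have a CXp. An empty maximum is 0.

All four functions are nondecreasing and at most $sn$. The next lemma restates the identification of CXps with minimal causes by Fionda, Ielo, and Ricca.

**Lemma 1.** *A nonempty set of time-indexed atoms underlies a CXp of some trace of length $n$ if and only if it is the set of free atoms of a cube of length $n$ with exactly one model.*

*Proof.* (→) Let $C$ be a CXp of $\pi$. A model in $\mathsf{Comp}_\pi(\mathsf L(\pi)\setminus C)$ must flip every literal of $C$, since an unflipped literal could be removed from $C$. Hence the model is unique. (←) Flip all free atoms of the unique model. The resulting trace violates $\varphi$, and its literals on the free atoms form a CXp. ∎

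## Types

We use the standard deterministic automaton that reads a trace from right to left (see Wilke 1999). The *type* $\mathrm{tp}(w)$ of a trace is the set of subformulas true at its first instant. The empty word has a special type. There are $N\le 2^s+1$ types, and each is the type of a word shorter than $N$. A type is *accepting* if it contains $\varphi$.

The type of $\sigma w$ is computable in polynomial time from $\sigma\in\Sigma$ and $\mathrm{tp}(w)$. Words therefore act on types by $x\cdot\mathrm{tp}(w)=\mathrm{tp}(xw)$, and we extend this notation to sets. We say that $x$ *fixes* $q$ if $x\cdot q=q$. A *class* is a maximal set of mutually reachable types. It is *bottom* if no word leads out of it.

Write $p\preceq q$ if, for every word $u$, the type $u\cdot q$ is accepting whenever $u\cdot p$ is. This preorder is preserved by the action of words.

The following is a finite-trace form of a known stuttering property (Wolper 1983; Kučera and Strejček 2005). It will matter that the exponent is $s$ rather than $N$.

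**Lemma 2.** *For every word $x$, type $q$ and $m\ge s$, we have $x^m\cdot q=x^s\cdot q$.*

*Proof.* Let $x$ be nonempty and $q=\mathrm{tp}(v)$. We show that a subformula of height $h$ has the same value on $x^mv$ for all $m\ge h$. This suffices, since heights are at most $s$.

The claim holds for atoms, which have height 1. Consider a subformula of height $h+1$. For each word $z$, the values of its proper subformulas on $zx^mv$ are determined by $z$ and by their values on $x^mv$. They are therefore independent of $m\ge h$. This settles $\neg$, $\land$ and $\mathsf X$.

For $\alpha\,\mathsf U\,\beta$, let $t_m$ be its value on $x^mv$. Unfolding across the first copy of $x$ gives $t_{m+1}=f(t_m)$ for $m\geq h$, where $f:\{0,1\}\to\{0,1\}$ is monotone and independent of $m$. Such an $f$ is constant or the identity, so $t_m$ is constant for $m\ge h+1$. ∎

**Lemma 3.** *If $p$ and $q$ lie in the same bottom class and $\ell\ge N+s$, then $y\cdot p=q$ for some word $y$ of length $\ell$.*

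*Proof.* Take a letter $\sigma$. The type $\sigma^s\cdot p$ lies in the class and is fixed by $\sigma$. Some $w$ with $|w|<N$ takes it to $q$. Let $y=w\sigma^{\ell-|w|}$. ∎

**Notation.** For a cube of length $n$, let $B_i$ be the set of letters it allows at instant $i$, and let $B_{i,j}=B_i\cdots B_{j-1}$. Put
$$S_i=\{\mathrm{tp}(w):w\in B_{i,n}\},\qquad T_i=\{q: B_{0,i}\cdot q\text{ contains an accepting type}\}.$$
For each $i$, the cube contains no model if and only if $S_i\cap T_i=\emptyset$.

## Characterizing Bounded Explanations

Two words of equal length are *neighbors* if they differ in exactly one time-indexed atom. For words $x,x'$ of equal length, $[x,x']$ denotes the smallest cube containing both.

**Definition 2 (Patterns).**

- A *switch* is a tuple of words $(u,x,y,x',v)$ with $|x|=|y|=|x'|\ge1$ such that every word in $ux^*y(x')^*v$ is a model and no word in $u[x,x']^+v$ is a model. It is *steady* if $x=x'$.
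- A *drift* is a tuple $(u,x,y,v)$ in which $x$ and $y$ are neighbors, $ux^sv\models\varphi$, and $u(x^sy)^sx^sv\not\models\varphi$.
- A *forbidden factor* is a word that is a factor of no model.

Intuitively, a switch is a repair that can take place anywhere, so an AXp that keeps only the observations common to $x$ and $x'$ must exclude it everywhere. A drift is a one-bit change whose repetition destroys satisfaction.

**Example 1.** Abbreviate *carry* and *move* by $a$ and $b$. The formula of the introduction has the switch $(\{a,b\},\{a,b\},\{a\},\{b\},\{b\})$. The formula $\mathsf Ga\lor\mathsf Fb$ has $\mathrm{minC}\le1$, but it has the drift $(\varepsilon,\{a\},\emptyset,\varepsilon)$.

The running example of Fionda, Ielo, and Ricca is
$$\mathsf G(\mathit{req}\to\mathsf F\,\mathit{deliver})\land\mathsf G(\mathit{low}\to\mathsf X\,\mathit{charge}).$$
It has the steady switch $(\{\mathit{req}\},\emptyset,\{\mathit{deliver}\},\emptyset,\varepsilon)$ and the forbidden factor $\{\mathit{low}\}\emptyset$. By the results below, all four of its functions are linear.

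### Abductive Explanations

**Proposition 1.** *If $\varphi$ has a switch, then $\mathrm{maxA}(n)=\Theta(n)$. Otherwise every AXp has literals at no more than $3^N$ instants, so $\mathrm{maxA}(n)\le s3^N$.*

*Proof.* Given a switch and $m\geq1$, let $W$ be the set of literals that defines the cube $u[x,x']^mv$. This set is a WAXp of $ux^mv$, so it contains an AXp $E$. If $E$ had no literal in the $i$-th of the $m$ blocks, the model $ux^{i-1}y(x')^{m-i}v$ would satisfy $E$. Hence $|E|\ge m$, which gives linear growth.

Now suppose that an AXp $E$ has literals at more than $3^N$ instants, and consider its cube. There are $3^N$ pairs of disjoint sets of types. So two of these instants $i<j$ satisfy $(S_i,T_i)=(S_j,T_j)=(S,T)$. With $B=B_{i,j}$, we have
$$B\cdot S=S,\qquad (B\cdot t)\cap T\ne\emptyset\ \text{ for all }t\in T.$$
Choose maps $f:S\to S$ and $g:T\to T$ with $t\in B\cdot f(t)$ for $t\in S$, and $g(t)\in B\cdot t$ for $t\in T$.

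By minimality, removing a literal of $E$ at instant $i$ admits a model. Let $y_0$ be its factor on the instants $i,\dots,j-1$, and let $q_0$ be the type of its suffix from $j$. Then $q_0\in S$ and $p_0:=y_0\cdot q_0\in T$.

Put $M=3\cdot N!$, $q=f^N(q_0)$ and $p=g^{M-N-1}(p_0)$. Both exponents are at least $N$. Hence $q$ and $p$ lie on cycles of $f$ and $g$, respectively, and the lengths of these cycles divide $M$. We obtain $x,x'\in B^M$, $w_1\in B^N$ and $w_2\in B^{M-N-1}$ with
$$x'\cdot q=q,\qquad w_1\cdot q=q_0,\qquad w_2\cdot p_0=p,\qquad x\cdot p=p.$$
The word $y=w_2y_0w_1$ has the same length as $x$ and $x'$, and $y\cdot q=p$.

Choose $v$ of type $q$, and $u\in B_{0,i}$ such that $u\cdot p$ is accepting. Every word in $ux^*y(x')^*v$ is then a model. Since $B^M$ is a cube, $[x,x']\subseteq B^M$. Every word in $[x,x']^+v$ thus has its type in $S$. As $S\cap T_i=\emptyset$, no word in $u[x,x']^+v$ is a model. We have found a switch. ∎

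For smallest AXps we need the following observation.

**Lemma 4.** *Suppose that $\varphi$ has no steady switch. If a nonempty word $x$ fixes $p$ and $q$, and $y\cdot q=p$ with $|y|$ a positive multiple of $|x|$, then $p\preceq q$.*

*Proof.* Replace $x$ by a power so that $|x|=|y|$, and take $v$ of type $q$. If $u\cdot p$ is accepting and $u\cdot q$ is not, then $(u,x,y,x,v)$ is a steady switch. ∎

**Proposition 2.** *If $\varphi$ has a steady switch, then $\mathrm{minA}(n)=\Theta(n)$. Otherwise $\mathrm{minA}(n)\le s(N^3+N)$.*

*Proof.* For a steady switch, the set $W$ in the proof of Proposition 1 is all of $\mathsf L(ux^mv)$. Every AXp of this trace therefore has at least $m$ literals.

Suppose that there is no steady switch. We first claim that if $|z_1|=N^2$, the type $z_1z_2\cdot q$ is in the class of $q$, and $|z_2'|=|z_2|\geq 1$, then
$$z_1z_2'\cdot q\preceq z_1z_2\cdot q.\tag{$*$}$$
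By the pigeonhole principle on pairs of types, we can write $z_1=axb$, where $x$ is nonempty and fixes both $q'=bz_2\cdot q$ and $p'=bz_2'\cdot q$. Choose $w$ with $wz_1z_2\cdot q=q$, so that $wa\cdot q'=q$. The words $c=bz_2wa$ and $c'=bz_2'wa$ have equal length, and they satisfy $c\cdot q'=q'$ and $c'\cdot q'=p'$. Lemma 4 with $y=c'c^{|x|-1}$ gives $p'\preceq q'$. Applying $ax$ proves $(*)$.

Let $\pi\not\models\varphi$ and $q_i=\mathrm{tp}(\pi[i..])$. There are fewer than $N$ instants $i$ for which $q_i$ and $q_{i+1}$ lie in different classes. Removing them leaves at most $N$ segments. Lock all literals at the removed instants and at the first $N^2$ instants of each segment, or on the whole segment if it is shorter.

Let $\tau$ be a compatible trace. By $(*)$ and induction from right to left, $\mathrm{tp}(\tau[i..])\preceq q_i$ at every segment boundary and at $i=0$. So $\tau\not\models\varphi$. The locked literals form a WAXp of size at most $s(N^3+N)$. ∎

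### Contrastive Explanations

**Proposition 3.** *If $\varphi$ has a drift, then $\mathrm{maxC}(n)=\Theta(n)$, and for all $m,d\geq1$ some CXp consists of $m$ literals that are pairwise at least $d$ instants apart. Otherwise $\mathrm{maxC}(n)\le sN2^N$.*

*Proof.* Given a drift and $g\ge2s+1$, consider the neighbors $\alpha=x^g$ and $\beta=x^syx^{g-s-1}$. By Lemma 2, a nonempty sequence of blocks $\alpha$ and $\beta$ with $j$ blocks $\beta$ acts on types as $(x^sy)^jx^s$ does.

The trace $u(x^sy)^jx^sv$ is a model for $j=0$. By Lemma 2 applied to $x^sy$, it is not a model for any $j\ge s$. Let $j_0$ be the largest $j$ for which it is a model. Then the cube $u\beta^{j_0}\{\alpha,\beta\}^mv$ has exactly one model. It has $m$ free atoms, spaced $g|x|$ instants apart. Lemma 1 gives both assertions.

Now suppose that some CXp has more than $sN2^N$ literals. By Lemma 1, some cube with a unique model $\tau$ has free atoms at more than $N2^N$ instants. Let $q_i=\mathrm{tp}(\tau[i..])$, and let $D_i$ be the set of types of the words in $B_{i,n}\setminus\{\tau[i..]\}$. Two instants $i<j$ with free atoms satisfy $(q_i,D_i)=(q_j,D_j)=(q,D)$.

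Write $\tau=uxv$ with $|u|=i$ and $|ux|=j$. Obtain $y$ from $x$ by flipping a free atom at instant $i$. Then
$$x\cdot q=q,\qquad y\cdot q\in D,\qquad x\cdot D\subseteq D,\qquad y\cdot D\subseteq D.$$
The type $u\cdot q$ is accepting. No type in $u\cdot D$ is accepting, because $\tau$ is the only model in the cube. Hence $(u,x,y,v)$ is a drift. ∎

**Proposition 4.** *If $\varphi$ has infinitely many models and a forbidden factor, then $\mathrm{minC}(n)=\Theta(n)$. Otherwise $\mathrm{minC}(n)\le s(2N+s)$. Moreover, $\varphi$ has no forbidden factor if and only if some bottom class contains an accepting type.*

*Proof.* We start with the last statement. (→) Treating the types one at a time, construct a word that sends every type into a bottom class. A model containing this word has an accepting type in a bottom class. (←) If $f$ is such a type, then for every $z$ there is a $w$ with $wz\cdot f=f$.

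Suppose that there are infinitely many models and that $z$ is forbidden. By pumping, the lengths of models include an infinite arithmetic progression. For each length $n\ge|z|$ in it, the prefix of $zzz\cdots$ of length $n$ violates $\varphi$ and has a CXp. Every such CXp meets all $\lfloor n/|z|\rfloor$ complete copies of $z$.

If there are finitely many models, all are shorter than $N$, and so is every trace that has a CXp.

In the remaining case, take a model $v$ with $|v|<N$ whose type $f$ lies in a bottom class. The bound is trivial for traces shorter than $2N+s$. Write any other violating trace as $\pi_1\pi_2\pi_3$ with $|\pi_1|=N+s$ and $|\pi_3|=|v|$. Lemma 3 gives $y$ with $|y|=|\pi_1|$ and $\mathrm{tp}(y\pi_2v)=f$. So the literals of $\pi_1$ and $\pi_3$ form a WCXp. ∎

## Relationship between AXps and CXps

The formula $\mathsf Ga$ has only singleton AXps, and $\mathsf Fa$ has only singleton CXps. We show that no formula keeps both kinds short unless it ignores the middle of long traces.

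**Proposition 5.** *The following are equivalent:*

1. *$\mathrm{maxA}$ and $\mathrm{maxC}$ are bounded;*
2. *$\mathrm{minA}$ and $\mathrm{maxC}$ are bounded;*
3. *for all words $z,v$ with $|z|=N^2$ and $|v|=N$, the truth of $\varphi$ on $zwv$ is independent of $w$.*

*Proof.* Clearly 1 implies 2. Under 3, no explanation has a literal outside the first $N^2$ and last $N$ instants, which gives 1.

Assume 2, so that there is no steady switch and no drift. Identify types $p,q$ whenever $p\preceq q\preceq p$. The action and acceptance remain well defined, and there are at most $N$ types. Lemma 2 is inherited, and Lemmas 3 and 4 hold with the same proofs.

Let a nonempty word $x$ fix $q$, and let $y$ be a neighbor of $x$. Each type $q_j=(x^sy)^j\cdot q$ is fixed by $x$, so Lemma 4 gives $q_{j+1}\preceq q_j$. The absence of a drift gives $q\preceq q_s$. Thus $q\preceq q_s\preceq q_1\preceq q$, and $x^sy$ fixes $q$.

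In particular, the set of last letters of words that fix $q$ is closed under flipping one atom, so it is all of $\Sigma$. Hence $\sigma\cdot q$ is in the class of $q$ for every letter $\sigma$. Every type in this class is also fixed by a nonempty word, so the same argument applies to it. The class is therefore bottom.

If $|v|=N$, two suffixes of $v$ have the same type, and this type is fixed by a nonempty word. Consequently all types $\mathrm{tp}(wv)$ lie in one bottom class. Let $p,q$ be two types of this class. Since $|z|=N^2$, we can write $z=axb$, where $x$ is nonempty and fixes $b\cdot p$ and $b\cdot q$. Lemmas 3 and 4 give $b\cdot p\preceq b\cdot q\preceq b\cdot p$. Hence $z\cdot p=z\cdot q$, which proves 3. ∎

Long explanations of the two kinds also differ in shape. List the instants at which an explanation has literals. Cut the list wherever two successive entries have at least $N^2$ instants between them, and call the pieces *episodes*. By Proposition 3, a formula with unbounded CXps has CXps with arbitrarily many episodes. This never happens for AXps.

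**Proposition 6.** *For every formula, every AXp has at most $N$ episodes.*

*Proof.* For a set of types $S$, put $R(S)=\Sigma\cdot S$. The powers of a binary relation on $N$ points are periodic from exponent $(N-1)^2+1$ onwards (Schwarz 1970). So, with $G=N^2$, there is $P\ge1$ such that $R^{G+P}=R^G$.

Consider the cube of an AXp. Since $S_i\subseteq R(S_{i+1})$, the nonempty sets $\hat S_i=R^{G+i}(S_i)$ form an increasing chain. This chain has fewer than $N$ strict steps.

Let an episode other than the first span the instants $i,\dots,j-1$. Deleting its literals replaces $S_i$ by $S'=R^{j-i}(S_j)$. If $\hat S_i=\hat S_j$, then $R^{G+i}(S_i)=R^{G+i}(S')$. Applying $R^{i(P-1)}$ yields $R^G(S_i)=R^G(S')$. The $G$ instants before $i$ carry no literal, so the deletion changes neither $S_{i-G}$ nor $S_0$. This contradicts minimality. Each episode after the first thus accounts for a separate strict step. ∎

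## Complexity

We now take $\varphi$ as the input. Propositions 7 and 8 hold whether formulas are written as trees or with shared subformulas.

**Proposition 7.** *For each of $\mathrm{maxC}$, $\mathrm{minA}$ and $\mathrm{minC}$, deciding whether it is bounded is PSPACE-complete.*

*Proof.* [Membership.] A type takes polynomial space. Reachability between tuples of polynomially many types can be tested by guessing letters from right to left. By Savitch's theorem, such tests and their complements are in PSPACE. In particular, we can test whether a set of subformulas is a type.

For $\mathrm{maxC}$ we search for a drift. Write $(x^sy)^sx^s=z_d\cdots z_1$, where $d=s^2+2s$ and each $z_i$ is $x$ or $y$. Guess types $t_0,\dots,t_d$. Then guess $x$ and $y$ together, one letter at a time, checking that they are neighbors. While doing so, advance $d$ runs in parallel to verify that $z_i\cdot t_{i-1}=t_i$ for all $i$. Finally guess $u$ such that $u\cdot t_s$ is accepting and $u\cdot t_d$ is not. Only $O(s^2)$ types are stored.

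For $\mathrm{minA}$ we search in the same way for types $p\not\preceq q$ and words $x,y$ with $|x|=|y|\geq1$ such that $x$ fixes both types and $y\cdot q=p$. By Lemma 4, these yield a steady switch. Conversely, a steady switch yields the types $q=\mathrm{tp}(x^sv)$ and $p=x^sy\cdot q$, with the words $x^{s+1}$ and $x^sy$.

For $\mathrm{minC}$, there are infinitely many models if and only if some type on a cycle reaches an accepting type. By Proposition 4, the existence of a forbidden factor is also decided by reachability tests.

[Hardness.] LTLf satisfiability is PSPACE-complete (De Giacomo and Vardi 2013). Given $\psi$, take fresh atoms $a,b$ and put $\varphi=\mathsf F\psi\land\mathsf Ga\land\mathsf Fb$. If $\psi$ is unsatisfiable, all four functions are 0.

Otherwise let $v$ be a model of $\psi$ with $a$ true and $b$ false everywhere. Then $(\varepsilon,\{a\},\{a,b\},\{a\},v)$ is a steady switch, there are infinitely many models, and the letter $\emptyset$ is a forbidden factor. So $\mathrm{minA}$ and $\mathrm{minC}$ are unbounded, and hence so is $\mathrm{maxC}$. ∎

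A drift refers to two traces, whereas a switch quantifies over a whole family of cubes. We next show that this costs an exponential amount of space.

**Tilings.** An instance of exponential corridor tiling consists of a set $\Gamma$ of $b\geq2$ tiles, relations $H,V\subseteq\Gamma^2$, tiles $g_I,g_F$, and $k\ge1$ in unary. A solution is a nonempty finite sequence of rows of $2^k$ tiles that respects $H$ horizontally and $V$ vertically. Its first row must begin with $g_I$ and its last row with $g_F$. Deciding whether a solution exists is EXPSPACE-complete (see van Emde Boas 1997).

A *cell* consists of an address in $\{0,\dots,2^k-1\}$ and a *content* $(g,e,c,f)$. Here $g$ is a tile, $e\in\{0,\dots,b-1\}$ is a digit, $c$ is a carry bit and $f$ is a flag bit. A cell *overflows* if $c=1$ and $e=b-1$. A cell *matches* a second cell, written with primes, if all of the following hold:

- The second address is the first plus one, modulo $2^k$.
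- If the first address is below $2^k-1$, then $(g,g')\in H$, $f'=f$, and $c'=1$ exactly when the first cell overflows.
- If the first address is $2^k-1$, then $c'=1$. In addition, if $f=0$ then the first cell does not overflow, and if $f=1$ then $g'=g_I$.
- If the first address is 0 and $f=1$, then $g=g_F$.

Two cells *stack* if $f=1$, or if $(g,g')\in V$ and $e'\equiv e+c \pmod b$. A *fault* in a sequence of cells is a pair of positions $(i,j)$ of one of two forms:

1. $j=i+1$, and cell $i$ does not match cell $j$;
2. $j=i+2^k$, all consecutive cells from $i$ to $j$ match, and cells $i$ and $j$ do not stack.

**Lemma 5.** *The instance has a solution if and only if there are arbitrarily long sequences of cells without faults.*

*Proof.* (→) A shortest solution has distinct rows, hence at most $b^{2^k}$ rows. Write the numbers $0,1,\dots$ in the digits of successive rows, least significant digit first. In each row, set the carries to those that arise when adding one. Flag the last row, and repeat the whole sequence any number of times.

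(←) Without faults, all consecutive cells match, and all cells at distance $2^k$ stack. Consider the complete rows with addresses $0,\dots,2^k-1$, except one that starts at position 0. The flag is constant along each row. If an unflagged row is followed by another row, the number in the digits increases by one without wrapping around. So any $b^{2^k}+1$ consecutive rows include a flagged one. A long enough sequence thus has two flagged rows with no flagged row between them. The rows after the first, up to and including the second, form a solution. ∎

**The formula.** Encode addresses by atoms $a_1,\dots,a_k$. Encode contents by further atoms, so that every valuation denotes a content. Let $\mathit{match}$ say that the next instant exists and that the current cell matches the next one. Add two pointer atoms $l$ and $r$. For $p\in\{l,r\}$, put
$$\mathit{end}_p=p\land\neg\mathsf Xp,\qquad \mathit{at}_p(\alpha)=\mathsf F(\mathit{end}_p\land\alpha),\qquad \mathit{same}=\bigwedge_{t=1}^k\big(a_t\leftrightarrow \mathit{at}_r(a_t)\big).$$
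With $(d,d')$ ranging over the pairs of contents that do not stack, define
$$\begin{aligned}
\theta_1&=\mathit{at}_l(\mathsf X\,\mathit{end}_r\land\neg \mathit{match}),\\
\theta_2&=\mathit{at}_l\big(\mathit{same}\land \mathit{match}\land\mathsf X((\neg \mathit{same}\land \mathit{match})\,\mathsf U\,\mathit{end}_r)\big)\land\bigvee_{(d,d')}\big(\mathit{at}_l(d)\land \mathit{at}_r(d')\big),\\
\theta&=l\land r\land\mathsf G(\mathsf Xl\to l)\land\mathsf G(\mathsf Xr\to r)\land(\theta_1\lor\theta_2).
\end{aligned}$$
This formula has polynomial size as a tree. Its first four conjuncts make $l$ true exactly on some prefix $0,\dots,i$, and $r$ exactly on some prefix $0,\dots,j$. The first conjunct of $\theta_2$ says that consecutive cells match from $i$ to $j$, and that $j$ is the first instant after $i$ with the same address. This means $j=i+2^k$. Thus a trace is a model of $\theta$ exactly when $l$ and $r$ hold on prefixes whose ends $(i,j)$ form a fault.

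**Lemma 6.** *For the formula $\theta$:*

1. *a sequence of $n$ cells without faults gives $\mathrm{maxA}(n)\ge\lfloor n/2\rfloor$;*
2. *if the sequences without faults have bounded length, then $\mathrm{maxA}$ is bounded;*
3. *$\mathrm{minA}$ is always bounded.*

*Proof.* For 1, take a trace that carries the given cells. Its literals on atoms other than $l,r$ form a WAXp, which contains an AXp $E$. Suppose that $E$ has no literal at two adjacent instants. We can then give them equal addresses and point $l,r$ at this fault. The result is a model satisfying $E$, which is impossible. Hence $|E|\ge\lfloor n/2\rfloor$.

For 2 and 3, let $(u,x,y,x',v)$ be a switch, and consider the model $ux^my(x')^mv$ with $m>2^k$. Each pointer holds on a prefix, so it is constant on $x$ and constant on $x'$. The pointers differ at no more than $2^k$ instants, so they agree with each other on $x$ and on $x'$.

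If the pointers are false on $x$, the fault lies in $u$, and $uxv$ is a model. If they are true on $x'$, the fault lies in the final factor $x'v$, and $ux'v$ is a model. Both cases contradict the definition of a switch. So the pointers are true throughout $u$ and $x$, and false throughout $x'$ and $v$. In particular $x\ne x'$, and 3 follows from Proposition 2.

Furthermore, both pointers are free at every instant of $[x,x']$. If some power $x^m$ contained a fault, pointing at it would give a model in $u[x,x']^mv$. So a switch yields arbitrarily long sequences without faults, and 2 follows from Proposition 1. ∎

**Proposition 8.** *Deciding whether $\mathrm{maxA}$ is bounded is EXPSPACE-complete. Hardness holds even for formulas with bounded $\mathrm{minA}$.*

*Proof.* [Membership.] By Proposition 1, $\mathrm{maxA}$ is unbounded if and only if some AXp has literals at more than $3^N$ instants. Guess a consistent set of literals $E$ one instant at a time, from right to left. Starting from $\{\mathrm{tp}(\varepsilon)\}$, compute $S_i=B_i\cdot S_{i+1}$. Guess the sets $T_i$, and check that
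$$T_{i+1}=\{q:(B_i\cdot q)\cap T_i\neq\emptyset\}.$$
For each literal at instant $i$, check that dropping it allows a letter $\sigma$ with $(\sigma\cdot S_{i+1})\cap T_i\ne\emptyset$. At the end, check that $T_0$ is the set of accepting types and that $S_0\cap T_0=\emptyset$.

These conditions say exactly that $E$ is an AXp of the traces in its cube. We store only the current sets and a binary counter, capped at $3^N+1$, for the instants with literals. This takes exponential space, and Savitch's theorem applies.

[Hardness.] By Lemmas 5 and 6, $\mathrm{maxA}$ is bounded for $\theta$ if and only if the tiling instance has no solution, while $\mathrm{minA}$ is bounded in either case. EXPSPACE is closed under complement. ∎

## Tightness of the Bounds

Since $N\le2^s+1$, Propositions 1–4 give the upper bounds of Table 1. We now match them.

**Proposition 9.** *For every $k\ge1$ and each of the four functions, there is a formula with $O(k)$ distinct subformulas for which that function is bounded and reaches at least $2^k$ (for $\mathrm{minA}$ and $\mathrm{minC}$) or at least $2^{2^k}-1$ (for $\mathrm{maxA}$ and $\mathrm{maxC}$).*

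*Proof.* [Smallest explanations.] Incrementing a $k$-bit counter can be expressed with $O(k)$ subformulas by sharing the carry conditions. Let $\chi$ say that the counter starts at 0 and is incremented at each step, and that the trace ends when it first reaches $2^k-1$. This formula has one model $\tau$, with $k2^k$ literals.

The only violating trace of $\neg\chi$ is $\tau$, and its only AXp is $\mathsf L(\tau)$. For $\chi$, only traces of length $2^k$ have CXps. The only CXp of the bitwise complement of $\tau$ contains all its literals.

[Largest AXp.] Take $\theta$ for $\Gamma=\{0,1\}$, $H=V=\{(0,0)\}$, $g_I=0$ and $g_F=1$. It has $O(k)$ subformulas. The instance has no solution, so $\mathrm{maxA}$ is bounded. Set all tiles and flags to 0, and let the rows count from 0 to $2^{2^k}-1$. This sequence has no fault, and its length is at least $2\cdot2^{2^k}$. Lemma 6 gives the claim.

[Largest CXp.] Atoms $b_1,\dots,b_k$ encode a *priority* $b(i)$ at each instant, most significant bit first. We add copies $b_1',\dots,b_k'$ and a mark $\mathit{mk}$. Let $\mathit{twin}$ say that there are three successive marked instants $i<j<h$ such that the intervals $(i,j]$ and $(j,h]$ have the same maximum priority. Put
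$$\eta=\mathsf F\bigvee_t\neg(b_t\leftrightarrow b_t')\ \lor\ \mathsf G\neg \mathit{mk}\ \lor\ \mathit{twin}.$$

We first express $\mathit{twin}$ with $O(k)$ subformulas. Let $\mathit{stop}=\mathit{mk}\lor\neg\mathsf X\top$. Define $M(i)=b(i)$ if $\mathit{stop}$ holds at $i$, and $M(i)=\max(b(i),M(i+1))$ otherwise. Put $\mathit{gt}_1=\mathit{stop}$, $\mathit{eq}_1=\neg \mathit{stop}$, and
$$\begin{aligned}
\mu_t&=(\neg \mathit{gt}_t)\ \mathsf U\ \big((\mathit{gt}_t\lor \mathit{eq}_t)\land b_t\big),\\
\mathit{gt}_{t+1}&=\mathit{gt}_t\lor(\mathit{eq}_t\land b_t\land\neg\mathsf X\mu_t),\\
\mathit{eq}_{t+1}&=\mathit{eq}_t\land(b_t\leftrightarrow\mathsf X\mu_t).
\end{aligned}$$
By induction on $t$, the following hold at each instant $i$:

- $\mathit{gt}_t$ holds exactly when $\mathit{stop}$ holds or the top $t-1$ bits of $b(i)$ exceed those of $M(i+1)$;
- $\mathit{eq}_t$ holds exactly when $\mathit{stop}$ fails and these bits are equal;
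- $\mu_t$ is bit $t$ of $M(i)$.

For the third item, bit $t$ of $M(i)$ is $b_t$ under $\mathit{gt}_t$. Under $\mathit{eq}_t$ it is the disjunction of $b_t$ and bit $t$ of $M(i+1)$. Otherwise it is bit $t$ of $M(i+1)$. This recursion is the unfolding of $\mu_t$. With $\mathit{nx}(\alpha)=(\neg \mathit{mk})\,\mathsf U\,(\mathit{mk}\land\mathsf X\alpha)$, we can therefore take
$$\mathit{twin}=\mathsf F\Big(\mathit{mk}\land\mathsf X\big(\mathit{nx}(\mathsf F\,\mathit{mk})\land\bigwedge_t(\mu_t\leftrightarrow \mathit{nx}(\mu_t))\big)\Big).$$

Next we show that $\eta$ has no drift. Here $s\ge4$. Let $x,y$ be neighbors with $ux^sv\models\eta$, and let $\tau=u(x^sy)^sx^sv$.

- If $x$ and $y$ differ in some $b_t$ or $b_t'$, one of them contains a mismatched copy. So $\tau$ satisfies the first disjunct.
- If they differ in a mark and $x$ has no mark, then $y$ has exactly one. Three successive copies of $y$ in $\tau$ give three successive marks with identical intervals between them. So $\tau\models \mathit{twin}$.
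- If $x$ has a mark, then $ux^sv$ satisfies the first or third disjunct. This is witnessed by a factor with at most three marks. Such a factor cannot contain $x^s$, so it lies within $ux^s$ or within $x^sv$. Both are factors of $\tau$, so $\tau\models\eta$.

By Proposition 3, $\mathrm{maxC}$ is bounded.

Finally, define sequences of priorities by $\rho_0=0$ and $\rho_{h+1}=\rho_h\,(h+1)\,\rho_h$. These are the ruler sequences familiar from Ramsey bounds for monoids (see Jecker 2021). The sequence $\rho_{2^k-1}$ has length $2^{2^k}-1$, and any two equal entries have a larger entry between them. Adjacent intervals therefore never have the same maximum. Fix these priorities and correct copies, and leave all marks free. The only model in this cube is the unmarked trace. Lemma 1 gives a CXp of size $2^{2^k}-1$. ∎

## Conclusion

Whether the explanations of an LTLf specification stay bounded can be decided before any trace is observed. For all CXps the test takes polynomial space, although the bound may be doubly exponential, because a formula cannot distinguish more than $s$ repetitions of a word. For all AXps the problem is EXPSPACE-complete, even when smallest AXps are known to be bounded. Unless the specification depends only on the ends of the trace, its smallest AXps or its largest CXps grow linearly.

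The doubly exponential CXp example relies on shared subformulas, and we do not know whether formulas of polynomial tree size can match it. We have also not treated traces restricted to a single event per instant.
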